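\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,booktabs,framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp Moments of Hutchinson's Trace Estimator\\ without Semi-Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative-error guarantees for Hutchinson's estimator are stated for positive semi-definite matrices, although the estimator evaluates the quadratic form only at sign vectors. We determine what happens to the moments of the error when the form is assumed non-negative at these vectors and nowhere else. The worst-case variance grows, but no higher moment does: for every integer $d\ge3$ the sharp bound is the $d$-th moment of a centered chi-square variable, as it is for matrices of rank one. We also show that Khintchine's inequality $\E f^d\le(2d-1)!!\,(\E f)^d$ extends from squares of linear forms to all non-negative quadratic polynomials on the discrete cube when $d\ge4$, and not when $d=2,3$. The main tool is a convex inequality for the coefficients of such polynomials, which generalizes Edwards' bound for Max-Cut.
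\end{abstract}

\section{Introduction}

\subsection{Background}

Many large matrices, such as hessians of learning objectives or functions of sparse matrices, are accessible only through products with vectors. The trace of such a symmetric $m\times m$ matrix $A$ is commonly approximated by Hutchinson's estimator~\cite{hutchinson}. Its one-shot and $n$-sample versions are
\begin{align}
\tr_H(A)\triangleq z^TAz,\qquad \tr_{H^{(n)}}(A)\triangleq\frac1n\sum_{l=1}^n (z^{(l)})^TAz^{(l)},
\end{align}
where $z,z^{(1)},\dots,z^{(n)}$ are independent and uniform on $\{-1,1\}^m$. Both have mean $\tr(A)$. We write $\err_H(A)\triangleq\tr_H(A)/\tr(A)-1$ for the relative error, and define $\err_{H^{(n)}}(A)$ likewise.

A bound on the relative error needs some positivity, and the customary assumption is that $A$ is positive semi-definite. This asks for more than the estimator can ever observe. Call a symmetric matrix \emph{cube-positive} if
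\begin{align}
\tr(A)>0\qquad\text{and}\qquad z^TAz\ge0\quad\text{for all }z\in\{-1,1\}^m .
\end{align}

For an example, let $J_m$ be the all-ones matrix, let $m\ge3$ be odd, and put $K_m=J_m-I/m$. All but one of the eigenvalues of $K_m$ are negative. Yet $z^TK_mz=(\sum_iz_i)^2-1\ge0$, because an odd number of signs cannot cancel. \Cref{tab:example} shows the first moments of the error. The variance exceeds $2$, which is impossible for a semi-definite matrix. The third and fourth moments stay below those of a large matrix of rank one.

\begin{table}[h!]
\centering
\begin{tabular}{c|ccc|c}
\toprule
 & $K_3$ & $K_5$ & $K_7$ & $J_m$, $m\to\infty$\\
\midrule
$\E\,\err_H^2$ & $3$ & $2.5$ & $2.33$ & $2$\\
$\E\,\err_H^3$ & $6$ & $7.5$ & $7.78$ & $8$\\
$\E\,\err_H^4$ & $21$ & $40$ & $46.93$ & $60$\\
\bottomrule
\end{tabular}
\medskip
\caption{Moments of the relative error for three indefinite matrices, and in rank one.}
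\label{tab:example}
\end{table}

Other cube-positive matrices are much further from semi-definite. Making them semi-definite by a change of the diagonal may require multiplying the trace by $\Omega(\log m)$; this is the dual form of the integrality gap in~\cite{ammn}. The semi-definite theory therefore does not answer the following question.
\begin{framed}
\begin{quote}
How large can the higher moments of the relative error be, if we only know that the estimator \emph{never returns a negative value}?
\end{quote}
\end{framed}

\subsection{Related Work}

For semi-definite matrices, sample sizes that give error $\epsilon$ with confidence $1-\delta$ were found by Avron and Toledo~\cite{avron}. Roosta-Khorasani and Ascher~\cite{roosta} reduced them to $6\epsilon^{-2}\log(2/\delta)$. Our starting point is the paper of Skorski~\cite{skorski}, who isolated the moments of the one-shot error and bounded its $d$-th norm by hypercontractivity.\footnote{The bound is stated there as $d-1$. Its derivation treats $z_jz_{j'}$ and $z_{j'}z_j$ as uncorrelated, and gives $\sqrt2(d-1)$ once this is repaired. The matrices $J_m$ show that $d-1$ fails for $d=2,3$, and that the leading constant $2$ of the sample size in~\cite{skorski} must be at least $4$. Our result restores $d-1$ for every integer $d\ge4$.} In rank one, Skorski and Temperoni~\cite{temperoni} proved that the integer moments of the error are Schur-concave in the squared coordinates. This identifies the chi-square limit as the worst case, and for even moments convexity extends the conclusion to all semi-definite matrices. These arguments start from writing the form as a sum of squares, which is not possible in our setting.

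For indefinite matrices, Cortinovis and Kressner~\cite{cortinovis} bound the absolute error in terms of the Frobenius and spectral norms. Hallman~\cite{hallman} finds the extremal matrices when the signs are replaced by Gaussians.

The closest earlier question comes from polyhedral combinatorics, where cube-positive forms are the slacks of valid inequalities for the cut polytope. Deza, Laurent and Poljak~\cite{dlp} conjectured that the triangle facets are nearest to its barycentre. In our terms this says $\E\,\err_H^2\le3$, so that $K_3$ is the worst case. That bound appears below as an intermediate step, and we claim no priority for it. Our subject is the orders $d\ge3$, for which we know of no earlier sharp result or conjecture.

Our main tool extends the Max-Cut bound of Edwards~\cite{edwards}. Other weighted extensions are given in~\cite{bollobas,gutin}. The idea of identifying two vertices comes from that literature, see~\cite{bollobas}.

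\section{Contribution}

\subsection{Summary}

\begin{itemize}
\item \textbf{Sharp Moments.} We find the supremum of $\E\,\err_H(A)^d$ over cube-positive matrices for every integer $d\ge3$. It equals the supremum over matrices of rank one. We also find all integer orders at which Khintchine's inequality extends to non-negative quadratic polynomials.
\item \textbf{A Substitute for Sums of Squares.} We prove a convex inequality for the entries of a cube-positive matrix. It shows that any excess of variance forces a proportional deficit in the weight of long cycles. Replacing signs by Gaussians in the off-diagonal form cannot detect this: for $K_3$ it gives the fourth moment $81$, while the bound to be proved is $60$.
\end{itemize}

\subsection{Preliminaries}

Throughout, $g$ is a standard Gaussian variable, $\|X\|_d\triangleq(\E|X|^d)^{1/d}$, and $\|\cdot\|_F$ is the Frobenius norm. Sums over $i\ne j$ run over ordered pairs. A centered variable $X$ is \emph{sub-gamma}, written $X\in\Gamma(v,c)$, if $\log\E e^{tX}\le\frac{vt^2}{2(1-c|t|)}$ for $|t|<1/c$; see~\cite{boucheron}.

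\subsection{Results}

\subsubsection{One-Shot Estimator}

The main result answers the question above.

\begin{theorem}[Sharp 1-Sample Moments]\label{thm:main}
Let $A$ be cube-positive. For every integer $d\ge3$,
\begin{align}\label{eq:centered}
\bigl|\E\,\err_H(A)^d\bigr|\le\E(g^2-1)^d .
\end{align}
In particular, $\|\err_H(A)\|_d\le\|g^2-1\|_d$ for even $d\ge4$. For every integer $d\ge4$,
\begin{align}\label{eq:raw}
\E\,\tr_H(A)^d\le(2d-1)!!\;\tr(A)^d .
\end{align}
All these constants are optimal. Inequality \eqref{eq:centered} is false for $d=2$, and \eqref{eq:raw} is false for $d=2,3$.
\end{theorem}

The proof has three stages. We first constrain the entries of $A$ by the next theorem. We then turn this constraint into bounds on the weights of cycles in the matrix. Finally, we insert these bounds into a recursion for the moments.

\begin{theorem}[Entries of Cube-Positive Matrices]\label{thm:entries}
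Every cube-positive matrix $A$ satisfies
\begin{align}\label{eq:entries}
\sum_{i\ne j}\frac{A_{ij}^2}{\tr(A)+|A_{ij}|}\le\tr(A).
\end{align}
Equality holds for $A=K_m$, for every odd $m\ge3$.
\end{theorem}

Suppose that the off-diagonal part of $A$ is the adjacency matrix of a graph with $N$ edges and maximum cut $N/2+s$. The least admissible trace is $4s$, and \eqref{eq:entries} becomes Edwards' bound $s\ge(\sqrt{8N+1}-1)/8$.

After a shift, \Cref{thm:main} applies to every symmetric matrix, and linear terms may be added.

\begin{corollary}[Arbitrary Quadratic Polynomials]\label{cor:poly}
Let $f$ be a real polynomial of degree at most $2$ on $\{-1,1\}^m$, and let $\mu=\min\{\E f-\min f,\ \max f-\E f\}$. Then
\begin{align}
\bigl|\E(f-\E f)^d\bigr|\le\mu^d\,\E(g^2-1)^d\qquad\text{for integers }d\ge3 .
\end{align}
If $f\ge0$ on the cube, then $\E f^d\le(2d-1)!!\,(\E f)^d$ for integers $d\ge4$.
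\end{corollary}

When $f$ is the square of a linear form, the last bound is Khintchine's inequality of order $2d$ with its best constant.

\subsubsection{Multiple-Sample Estimator}

The same cycle bounds control the averaged estimator.

\begin{theorem}[$n$-Sample Bound]\label{thm:many}
Let $A$ be cube-positive. Then $\err_{H^{(n)}}(A)\in\Gamma(3/n,2/n)$, and neither parameter can be lowered. Hence, for every $\epsilon>0$,
\begin{align}\label{eq:tail}
\Pr\bigl[|\err_{H^{(n)}}(A)|\ge\epsilon\bigr]\le2\exp\Bigl(-\frac{n\epsilon^2}{6+4\epsilon}\Bigr).
\end{align}
For $\epsilon\ge6$ we also have
\begin{align}\label{eq:fartail}
\Pr\bigl[\err_{H^{(n)}}(A)\ge\epsilon\bigr]\le\exp\Bigl(-\frac n2\bigl(\epsilon-\log(1+\epsilon)\bigr)\Bigr),
\end{align}
and the exponent in \eqref{eq:fartail} is optimal.
\end{theorem}

\begin{corollary}[Sample Size]\label{cor:size}
Let $A$ be cube-positive, $\epsilon>0$ and $0<\delta<1$. If $n\ge(6+4\epsilon)\,\epsilon^{-2}\log(2/\delta)$, then $|\err_{H^{(n)}}(A)|<\epsilon$ with probability at least $1-\delta$.
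\end{corollary}

\subsection{Numerical Comparison with Related Work}

Hypercontractivity~\cite{odonnell} gives $\|\err_H\|_d\le(d-1)\|\err_H\|_2$. \Cref{tab:compare} compares \Cref{thm:main} with this bound, supplied with the best possible variance for each class. The constants in our row were known in the semi-definite case by~\cite{temperoni}. What is new is that they hold for all cube-positive matrices.

\begin{table}[h!]
\centering
\begin{tabular}{l|l|cccc}
\toprule
Bound on $\|\err_H(A)\|_d$ & Matrices & $d=4$ & $d=6$ & $d=8$ & $d\to\infty$\\
\midrule
\textbf{this work} (optimal) & cube-positive & $2.78$ & $4.27$ & $5.75$ & $0.74\,d$\\
hypercontractivity, $\sqrt3(d-1)$ & cube-positive & $5.20$ & $8.66$ & $12.12$ & $1.73\,d$\\
\cite{skorski} (repaired), $\sqrt2(d-1)$ & semi-definite & $4.24$ & $7.07$ & $9.90$ & $1.41\,d$\\
\bottomrule
\end{tabular}
\medskip
\caption{Norms of the one-shot relative error.}
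\label{tab:compare}
\end{table}

For odd $d$, inequality \eqref{eq:centered} concerns the signed moment. Since $\err_H\ge-1$, it gives
\begin{align}\label{eq:odd}
\E|\err_H(A)|^d\le\E(g^2-1)^d+2\qquad(d\ge3),
\end{align}
which is optimal up to the additive $2$. By \Cref{lem:gauss} below, the right side is at most $2^dd!/6+2$. This equals $66<3^4$ at $d=4$, and it grows by a factor of at most $2(d+1)$ from $d$ to $d+1$. Meanwhile $(d-1)^d$ grows by a factor of at least $ed\ge 2(d+1)$. Thus $\|\err_H(A)\|_d\le d-1$ for all cube-positive $A$ and all integers $d\ge4$.

\section{Auxiliary Results}

\subsubsection{Chi-Square Moments}

\begin{lemma}[Gaussian Recursion]\label{lem:gauss}
Let $a_d=\E(g^2-1)^d/(2^dd!)$. Then $a_0=1$, $a_1=0$ and
\begin{align}\label{eq:gaussrec}
2d\,a_d=\sum_{k=2}^da_{d-k}\qquad(d\ge2).
\end{align}
Moreover, $a_2=\frac14$, and $a_d\le\frac16$ for $d\ge3$.
\end{lemma}

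\begin{proof}
For $|s|<1$ we have
\begin{align}\label{eq:gaussmgf}
\sum_{d\ge0}a_ds^d=e^{-s/2}(1-s)^{-1/2}=\exp\sum_{k\ge2}\frac{s^k}{2k}.
\end{align}
Differentiating gives \eqref{eq:gaussrec}, and so $a_2=\frac14$ and $a_3=\frac16$. For $d\ge4$, induction gives $2d\,a_d\le1+\frac14+\frac{d-4}6\le\frac d3$.
\end{proof}

\subsubsection{Quadratic Chaos}

Let $W$ be a symmetric matrix with non-negative entries and zero diagonal. Define its moments and its \emph{cycle weights} by
\begin{align}\label{eq:defs}
M_d\triangleq\E(z^TWz)^d,\qquad b_d\triangleq\frac{M_d}{2^dd!},\qquad
c_k\triangleq\sum_{i_1,\dots,i_k\text{ distinct}}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}\quad(k\ge2).
\end{align}
Call a sequence $(e_1,\dots,e_d)$ of unordered pairs of distinct indices \emph{even} if every index lies in an even number of them. Expanding the power gives the standard formula
\begin{align}\label{eq:expansion}
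M_d=\sum_{(e_1,\dots,e_d)\text{ even}}\ \prod_{l=1}^d2W_{e_l}.
\end{align}

\begin{lemma}[Cycle Recursion]\label{lem:cycles}
We have $b_0=1$, $b_1=0$ and
\begin{align}\label{eq:rec}
2d\,b_d\le\sum_{k=2}^dc_k\,b_{d-k}\qquad(d\ge2).
\end{align}
Moreover, $M_2=2c_2$, $M_3=8c_3$ and $M_4=12c_2^2-16\sum_{i\ne j}W_{ij}^4+48c_4$.
\end{lemma}

\begin{proof}
View an even sequence as a multigraph. All its degrees are even, so $e_1$ lies on a cycle of some length $k\ge2$, where two parallel edges count as a cycle. Deleting this cycle leaves an even sequence. Hence the sequence arises by choosing
\begin{itemize}
\item distinct indices $i_1,\dots,i_k$ that traverse the cycle, with $e_1=\{i_1,i_2\}$;
\item the positions of the other $k-1$ edges of the cycle, in one of $(d-1)!/(d-k)!$ ways;
\item an even sequence of length $d-k$ for the remaining positions.
\end{itemize}
Each even sequence arises at least twice, since the cycle has two directions. All terms are non-negative, so
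\[
2M_d\le\sum_{k=2}^d2^kc_k\,\frac{(d-1)!}{(d-k)!}\,M_{d-k},
\]
which is \eqref{eq:rec}.

Even multigraphs with two or three edges are double edges and triangles, which gives $M_2$ and $M_3$. With four edges, the quadruple edges and the pairs of double edges contribute $3M_2^2-2\sum_e(2W_e)^4$. Each four-cycle has $24$ orderings and appears $8$ times in $c_4$, so the four-cycles contribute $24\cdot2^4c_4/8$.
\end{proof}

\subsubsection{Sums of Eigenvalues}

\begin{lemma}[Spectra of Non-Integer Mass]\label{lem:spectrum}
Let $s_i\in[0,1]$ satisfy $\sum_is_i^2=1+\kappa$, where $0\le\kappa\le\frac12$. Then
\begin{align}
\sum_is_i^4\le1+\kappa^2,\qquad
\sum_is_i^2(1-s_i^2)-\frac12\sum_is_i^2(1-s_i)^2\ge\frac5{12}\kappa .
\end{align}
\end{lemma}

\begin{proof}
The first sum is convex in the variables $s_i^2$. It is therefore largest at a vertex of the feasible polytope, where they equal $1,\kappa,0,\dots,0$ in some order.

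The second expression is $\sum_i\varphi(s_i)$ with $\varphi(s)=\frac12s^2(1-s)(1+3s)$. On $[0,1/\sqrt2]$ the ratio $\varphi(s)/s^2=\frac12+s-\frac32s^2$ is concave. Its endpoint values are $\frac12$ and $\frac1{\sqrt2}-\frac14$, both above $\frac5{12}$. On $[1/\sqrt2,1)$ the ratio $\varphi(s)/(1-s^2)=\frac{s^2(1+3s)}{2(1+s)}$ is increasing and starts at $\frac1{\sqrt2}-\frac14$. Thus $\varphi(s)\ge\frac5{12}\mathrm{dist}(s^2,\mathbb Z)$ on $[0,1]$. The distance to $\mathbb Z$ is subadditive, and $\mathrm{dist}(1+\kappa,\mathbb Z)=\kappa$.
\end{proof}

\section{Proofs}

Throughout this section $\Phi(w)\triangleq w^2/(1+w)$ for $w\ge0$.

\subsection{Proof of \Cref{thm:entries}}

We prove the following claim by induction on $m$. \emph{If $B$ is symmetric with zero diagonal, and $z^TBz>-\ell$ for all $z\in\{-1,1\}^m$, then $\ell>0$ and}
\begin{align}\label{eq:claim}
\sum_{i\ne j}\frac{B_{ij}^2}{\ell+|B_{ij}|}<\ell .
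\end{align}
To obtain \eqref{eq:entries}, take for $B$ the off-diagonal part of $A$ and let $\ell$ decrease to $\tr(A)$. For $A=K_m$ both sides of \eqref{eq:entries} equal $m-1$.

We have $\ell>0$ because $z^TBz$ has mean zero. This also settles the case $m=1$. Let $m\ge2$, and assume by homogeneity that $\ell=1$. Suppose that \eqref{eq:claim} fails. Multiplying $B$ by a factor in $(0,1]$ preserves the hypothesis, so we may assume that $\sum_{i\ne j}\Phi(|B_{ij}|)=1$. Put
\[
W_{ij}=|B_{ij}|,\qquad \beta=\max_{i,j}W_{ij},\qquad Y_{ij}=\sqrt{\Phi(W_{ij})},\qquad D_i=\sum_kY_{ik}^2 .
\]
Then $\sum_iD_i=1$.

\subsubsection{Identifying Two Coordinates}

Fix any $i\ne j$ and write $w=W_{ij}$. Choose $\sigma\in\{-1,1\}$ with $\sigma B_{ij}=-w$. Substituting $z_j=\sigma z_i$ turns $z^TBz$ into $-2w$ plus a form in $m-1$ signs. The matrix $B'$ of this form has zero diagonal, has $B'_{ik}=B'_{ki}=B_{ik}+\sigma B_{jk}$ for $k\ne i,j$, and agrees with $B$ elsewhere. By induction, $1-2w>0$, and \eqref{eq:claim} holds for $B'$ with $\ell=1-2w$.

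Let $W'$ be the matrix of absolute values of $B'$, with the entries $(i,k)$ and $(k,i)$ replaced by $|W_{ik}-W_{jk}|$ for $k\ne i,j$. This does not increase any entry, and $x\mapsto x^2/(\ell+x)$ is increasing. So \eqref{eq:claim} holds for $W'$ as well. The entries of $W'$ lie in $[0,\beta]$, and for $x$ in this interval
\[
\frac{x^2}{1-2w+x}=\Phi(x)\,\frac{1+x}{1-2w+x}\ge\Phi(x)\,\frac{1+\beta}{1-2w+\beta}.
\]
Therefore
\begin{align}\label{eq:upper}
\sum_{k\ne l}\Phi(W'_{kl})<\frac{(1-2w)(1-2w+\beta)}{1+\beta}=1-\frac{2w(2+\beta)-4w^2}{1+\beta}.
\end{align}

\subsubsection{Bounding the Lost Weight}

The function $\sqrt{\Phi(x)}$ is increasing, and it is subadditive because $\sqrt{\Phi(x)}/x$ is decreasing. Hence $\Phi(|W_{ik}-W_{jk}|)\ge(Y_{ik}-Y_{jk})^2$. By the Cauchy--Schwarz inequality, $Y_{ij}^2+\sum_{k\ne i,j}Y_{ik}Y_{jk}\le\sqrt{D_iD_j}$. These two facts give
\[
\sum_{k\ne l}\Phi(W'_{kl})\ge1-2Y_{ij}^2-4\sum_{k\ne i,j}Y_{ik}Y_{jk}\ge1+2Y_{ij}^2-4\sqrt{D_iD_j}.
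\]
Comparing with \eqref{eq:upper}, and using $Y_{ij}^2\ge w^2/(1+\beta)$, we get
\[
\sqrt{D_iD_j}>\frac{w}{1+\beta}\Bigl(1+\frac{\beta-w}2\Bigr).
\]
Since $\bigl(1+\frac{\beta-w}2\bigr)^2\ge1+\beta-w\ge\frac{1+\beta}{1+w}$, it follows that
\begin{align}\label{eq:pair}
D_iD_j>\frac{\Phi(W_{ij})}{1+\beta}\qquad\text{for all }i\ne j .
\end{align}

\subsubsection{Reaching a Contradiction}

Summing \eqref{eq:pair} over $j\ne i$ gives $D_i(1-D_i)>D_i/(1+\beta)$. So $0<D_i<\beta/(1+\beta)$ for every $i$. But for a pair with $W_{ij}=\beta$, inequality \eqref{eq:pair} reads $D_iD_j>\beta^2/(1+\beta)^2$. This contradiction proves the claim. \qed

\subsection{Proof of \Cref{thm:main}}

\subsubsection{Reduction to Non-Negative Entries}

Assume that $\tr(A)=1$, and write $X=\err_H(A)=\sum_{i\ne j}A_{ij}z_iz_j$. Let $W_{ij}=|A_{ij}|$ for $i\ne j$ and $W_{ii}=0$, and use the notation \eqref{eq:defs}. The moment $\E X^d$ is given by \eqref{eq:expansion} with signed entries, so
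\begin{align}\label{eq:dominate}
|\E X^d|\le M_d .
\end{align}
For \eqref{eq:centered} it thus suffices to prove that $b_d\le a_d$ for $d\ge3$.

The conditional means of $z^TAz$ given $z_iz_j=\pm1$ are $1\pm2A_{ij}$, and they are non-negative. Together with \Cref{thm:entries}, this gives
\begin{align}\label{eq:constraints}
W_{ij}\le\frac12,\qquad\sum_{i\ne j}\Phi(W_{ij})\le1 .
\end{align}
We use nothing else about $A$. Since $w^2\le\frac32\Phi(w)$ on $[0,\frac12]$, we can write
\begin{align}\label{eq:kappa}
c_2=\|W\|_F^2=1+\kappa,\qquad\kappa\le\frac12 .
\end{align}

If $\kappa\le0$, then $c_k\le\tr(W^k)\le c_2^{k/2}\le1$ for all $k\ge2$. Comparing \eqref{eq:rec} with \eqref{eq:gaussrec} then gives $b_d\le a_d$ for all $d$. This proves \eqref{eq:centered}, and \eqref{eq:raw} follows by expanding $(1+X)^d$, because $\E g^{2d}=(2d-1)!!$. \emph{From now on, $0<\kappa\le\frac12$.}

\subsubsection{Bounding the Spectrum}

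Let $\lambda$ be the largest eigenvalue of $W$, let $x$ be a corresponding unit eigenvector, and put $\eta=\sum_ix_i^4\le1$. Completing the square shows that $\Phi(w)\ge2pw-p^2(1+w)$ for every real $p$. Apply this with $w=W_{ij}$ and $p=x_ix_j$, and sum over $i\ne j$:
\[
1\ge2\lambda-(1-\eta)-\sum_{i\ne j}W_{ij}x_i^2x_j^2\ge2\lambda-1+\eta-\lambda\eta .
\]
This says that $(2-\eta)(1-\lambda)\ge0$, so $\lambda\le1$. The entries of $W$ are non-negative, so \emph{all its eigenvalues lie in $[-1,1]$}.\footnote{For the off-diagonal part of $A$ itself, this bound also follows from the theorem of Ball and Prodromou~\cite{ball} on sections of the cube. We need it for the matrix of absolute values.}

Let $s_i$ be the absolute values of the eigenvalues of $W$. They satisfy the assumptions of \Cref{lem:spectrum}.

\subsubsection{Trading Variance against Cycles}

Let $U$ be the off-diagonal part of $W^2$, and put
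\[
r_i=\sum_jW_{ij}^2,\qquad T=\sum_ir_i^2,\qquad u=\|U\|_F^2,\qquad S_p=\sum_{i\ne j}W_{ij}^p .
\]
The numbers $r_i$ form the diagonal of $W^2$, so
\begin{align}\label{eq:uT}
u+T=\sum_is_i^4 .
\end{align}
For $k\ge4$, drop all restrictions in the sum defining $c_k$, except for $i_1\ne i_3$ and $i_3\ne i_5$ (where $i_5=i_1$ if $k=4$). Since $U^2$ is positive semi-definite and $W$ has spectral norm at most $1$,
\begin{align}\label{eq:long}
c_k\le\tr(U^2W^{k-4})\le u\qquad(k\ge4).
\end{align}
To show that $u$ is small, we bound $T$ from below. By symmetry and the inequality of means,
\begin{align}\label{eq:T}
T=\sum_{i\ne j}W_{ij}^2\,\frac{r_i+r_j}2\ge\sum_{i\ne j}W_{ij}^2\sqrt{r_ir_j}.
\end{align}
We will compare the right side with $S_3$, for which \eqref{eq:constraints} gives two estimates:
\begin{align}\label{eq:S3}
S_3\ge\kappa+\kappa^2,\qquad S_3\ge\kappa+\frac23S_4 .
\end{align}
The first follows from the Cauchy--Schwarz bound
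$c_2^2\le\sum\Phi(W_{ij})\cdot\sum W_{ij}^2(1+W_{ij})\le c_2+S_3$.
The second follows by summing $w^2-\Phi(w)=w^3-\frac{w^4}{1+w}\le w^3-\frac23w^4$ over the entries.

\emph{First comparison.} For $i\ne j$, the Cauchy--Schwarz inequality gives $\sqrt{r_ir_j}\ge U_{ij}+W_{ij}^2$. Hence, by \eqref{eq:T} and $p^2-pq\ge-q^2/4$,
\[
T\ge S_3+\sum_{i\ne j}\Bigl(W_{ij}^4-W_{ij}^2(W_{ij}-U_{ij})\Bigr)\ge\kappa+\kappa^2-\frac14\|W-U\|_F^2 .
\]
Here $\|W-U\|_F^2=c_2+u-2c_3$. Also, $T\le1+\kappa^2-u$ by \eqref{eq:uT} and \Cref{lem:spectrum}. Rearranging, we obtain $3(c_2+u)+2c_3\le8$. Since $2c_3\le c_2+u$, this implies $8c_3\le8$. We record both conclusions:
\begin{align}\label{eq:first}
3u+2c_3\le5-3\kappa,\qquad c_3\le1 .
\end{align}

\emph{Second comparison.} Write $W=\sum_l\lambda_lv_lv_l^T$ with orthonormal $v_l$, and let $G=\sum_l\lambda_l|\lambda_l|\,v_lv_l^T$. Since $r_i=\sum_l\lambda_l^2v_l(i)^2$, the Cauchy--Schwarz inequality gives $\sqrt{r_ir_j}\ge G_{ij}$. Hence, by \eqref{eq:T}, \eqref{eq:S3} and $\frac23p^2-pq\ge-\frac38q^2$,
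\[
T\ge\kappa+\sum_{i\ne j}\Bigl(\frac23W_{ij}^4-W_{ij}^2(W_{ij}-G_{ij})\Bigr)\ge\kappa-\frac38h,
\]
where $h\triangleq\|W-G\|_F^2=\sum_is_i^2(1-s_i)^2$. Put $y=\sum_is_i^2(1-s_i^2)$. Then \eqref{eq:uT} reads $u=1+\kappa-y-T$, and so
\[
u\le1-y+\frac38h,\qquad 3u-T\le3-\kappa-3y+\frac32h .
\]
\Cref{lem:spectrum} gives $y-h/2\ge\frac5{12}\kappa$. Therefore
\begin{align}\label{eq:second}
u\le1-\frac5{12}\kappa,\qquad 3u-T\le3-\frac94\kappa .
\end{align}

\subsubsection{Bounding the Moments of the Error}

For $d=3$, \Cref{lem:cycles} and \eqref{eq:first} give $M_3=8c_3\le8=\E(g^2-1)^3$.

Let $d=4$. The closed walks $i_1i_2i_3i_4$ with $i_1\ne i_3$ have total weight $u$. Those among them with $i_2=i_4$ have total weight $T-S_4\ge0$. Thus $c_4=u-T+S_4$, and \Cref{lem:cycles} gives
\begin{align}\label{eq:M4}
M_4=12c_2^2+48u-48T+32S_4\le12c_2^2+16(3u-T).
\end{align}
By \eqref{eq:second}, $M_4\le60-12\kappa+12\kappa^2\le60=\E(g^2-1)^4$.

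Now let $d\ge5$, and assume that $b_j\le a_j$ for $3\le j<d$. By \eqref{eq:long}, \eqref{eq:first} and \eqref{eq:second}, we have $c_k\le1$ for all $k\ge3$, and $c_d\le1-\frac5{12}\kappa$. We compare \eqref{eq:rec} with \eqref{eq:gaussrec} term by term. The terms with $k=2$, $k=d-2$ and $k=d$ satisfy
\[
c_2b_{d-2}\le a_{d-2}+\frac\kappa6,\qquad
c_{d-2}b_2\le a_2+\frac\kappa4,\qquad
c_db_0\le a_0-\frac5{12}\kappa ,
\]
where we used $a_{d-2}\le\frac16$ and $b_2=(1+\kappa)/4$. Every other term satisfies $c_kb_{d-k}\le a_{d-k}$. Since $\frac16+\frac14=\frac5{12}$, we conclude that $b_d\le a_d$. This proves \eqref{eq:centered}.

\subsubsection{Bounding the Moments of the Estimate}

Let $\Delta_k=M_k-\E(g^2-1)^k$. We know that $\Delta_0=\Delta_1=0$, that $\Delta_2=2\kappa$, and that $\Delta_k\le0$ for $k\ge3$. By \eqref{eq:M4} and \eqref{eq:first},
\[
6\Delta_2+4\Delta_3+\Delta_4\le12\kappa+12(1+\kappa)^2+16(3u+2c_3)-92\le12\kappa^2-12\kappa\le0 .
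\]
For $d\ge4$ we have $\binom d3\ge\frac46\binom d2$ and $\binom d4\ge\frac16\binom d2$. Hence, by \eqref{eq:dominate},
\[
\E(1+X)^d-\E g^{2d}\le\sum_{k=2}^d\binom dk\Delta_k\le\frac16\binom d2\bigl(6\Delta_2+4\Delta_3+\Delta_4\bigr)\le0 .
\]
This proves \eqref{eq:raw}.

\subsubsection{Optimality}

We have $\err_H(J_m)=(\sum_iz_i)^2/m-1$. As $m\to\infty$, this converges to $g^2-1$ in distribution and with all moments, so the constants cannot be lowered.

For $K_3$, the ratio $\tr_H(K_3)/\tr(K_3)$ equals $4$ with probability $\frac14$ and $0$ otherwise. Its variance is $3>2$, its second moment is $4>3$, and its third moment is $16>15$. \qed

\subsection{Proof of \Cref{thm:many}}

We keep the notation of the previous proof, now allowing any $\kappa\le\frac12$. Let $F(s)=\sum_db_ds^d$. By \eqref{eq:rec}, we have $2F'(s)\le F(s)\sum_{k\ge2}c_ks^{k-1}$ for $s\ge0$. By \eqref{eq:dominate}, we have $\E e^{tX}\le F(2|t|)$. Integrating $F'/F$ gives
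\begin{align}\label{eq:mgf}
\log\E e^{tX}\le\sum_{k\ge2}\frac{c_ks^k}{2k},\qquad s=2|t| .
\end{align}
We have shown that $c_2\le\frac32$ and that $c_k\le1$ for $k\ge3$. So for $s<1$ the right side is at most $\frac{3s^2}{8(1-s)}$, which means that $X\in\Gamma(3,2)$. By independence, the average of $n$ copies is in $\Gamma(3/n,2/n)$. Chernoff's bound for the sum of the copies, with $t=\pm\epsilon/(3+2\epsilon)$, gives \eqref{eq:tail}.

The variance factor is attained by $K_3$. A smaller scale would bound $\E\exp(\err_H(J_m)/2)$ uniformly in $m$. This is impossible by Fatou's lemma, because $\E e^{g^2/2}=\infty$.

For \eqref{eq:fartail}, we claim that $\sum_{k\ge2}(c_k-1)\frac{s^k}{2k}\le0$ when $\frac67\le s<1$. This is clear if $\kappa\le0$, so let $\kappa>0$. The function
\[
R(s)=\sum_{k\ge4}\frac{s^{k-2}}{2k}=\frac{-\log(1-s)-s-s^2/2-s^3/3}{2s^2}
\]
is increasing, and $R(\frac67)=0.348\ldots>\frac13$. By \eqref{eq:long}, \eqref{eq:first} and \eqref{eq:second},
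\begin{align*}
\sum_{k\ge2}(c_k-1)\frac{s^{k-2}}{2k}
&\le\frac\kappa4-\frac{1-c_3}7-\frac{1-u}3\\
&=\frac\kappa4-\frac{5-3u-2c_3}{14}-\frac5{42}(1-u)
\le\Bigl(\frac14-\frac3{14}-\frac{25}{504}\Bigr)\kappa=-\frac\kappa{72}.
\end{align*}
This proves the claim. Together with \eqref{eq:mgf} and \eqref{eq:gaussmgf}, it gives
\[
\log\E e^{tX}\le-t-\frac12\log(1-2t)\qquad\text{for }\frac37\le t<\frac12 .
\]
When $\epsilon\ge6$, the value $t=\frac\epsilon{2(1+\epsilon)}$ lies in this range, and Chernoff's bound gives \eqref{eq:fartail}.

For $A=J_m$ and $m\to\infty$, the left side of \eqref{eq:fartail} tends to $\Pr[\chi_n^2\ge n(1+\epsilon)]$. By Cram\'er's theorem, this probability decays in $n$ at exactly the stated exponential rate. \qed

\subsection{Proof of the Corollaries}

For \Cref{cor:poly}, we may assume that $f$ is not constant. Let $z_0$ be one more independent sign. Then $f(z_0z)$ has the same distribution as $f(z)$. It is a quadratic form in $(z_0,z)$, once the constant term is written as a multiple of $z_0^2$. Now apply \eqref{eq:centered} to $f-\min f$ and to $\max f-f$. If $f\ge0$, apply \eqref{eq:raw} to $f$.

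\Cref{cor:size} holds because the stated $n$ makes the right side of \eqref{eq:tail} at most $\delta$. \qed

\section{Conclusion}

For the worst-case moments of Hutchinson's one-shot error, semi-definiteness matters only at order two. At every higher integer order, an estimator that never returns a negative value obeys the same sharp bound as in rank one. The reason is inequality \eqref{eq:entries}, which ties any excess of variance to a deficit of long cycles. We have determined the absolute moments of odd order only up to the additive constant in \eqref{eq:odd}. We have not treated non-integer orders, nor optimized the threshold $\epsilon\ge6$ in \eqref{eq:fartail}.

\begin{thebibliography}{99}

\bibitem{hutchinson} M.~F. Hutchinson, ``A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines,'' \emph{Comm. Statist. Simulation Comput.}, vol.~18, pp.~1059--1076, 1989.

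\bibitem{ammn} N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor, ``Quadratic forms on graphs,'' \emph{Invent. Math.}, vol.~163, pp.~499--522, 2006.

\bibitem{avron} H.~Avron and S.~Toledo, ``Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix,'' \emph{J. ACM}, vol.~58, no.~2, art.~8, 2011.

\bibitem{roosta} F.~Roosta-Khorasani and U.~Ascher, ``Improved bounds on sample size for implicit matrix trace estimators,'' \emph{Found. Comput. Math.}, vol.~15, pp.~1187--1212, 2015.

\bibitem{skorski} M.~Skorski, ``A modern analysis of Hutchinson's trace estimator,'' arXiv:2012.12895, 2020.

\bibitem{temperoni} M.~Skorski and A.~Temperoni, ``Exact non-oblivious performance of Rademacher random embeddings,'' arXiv:2303.11774, 2023.

\bibitem{cortinovis} A.~Cortinovis and D.~Kressner, ``On randomized trace estimates for indefinite matrices with an application to determinants,'' \emph{Found. Comput. Math.}, vol.~22, pp.~875--903, 2022.

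\bibitem{hallman} E.~Hallman, ``Extremal bounds for Gaussian trace estimation,'' arXiv:2411.15454, 2024.

\bibitem{dlp} M.~Deza, M.~Laurent, and S.~Poljak, ``The cut cone III: On the role of triangle facets,'' \emph{Graphs Combin.}, vol.~8, pp.~125--142, 1992.

\bibitem{edwards} C.~S. Edwards, ``Some extremal properties of bipartite subgraphs,'' \emph{Canad. J. Math.}, vol.~25, pp.~475--485, 1973.

\bibitem{bollobas} B.~Bollob\'as and A.~D. Scott, ``Better bounds for Max Cut,'' in \emph{Contemporary Combinatorics}, Bolyai Soc. Math. Stud., vol.~10, 2002, pp.~185--246.

\bibitem{gutin} G.~Gutin and A.~Yeo, ``Lower bounds for maximum weighted cut,'' arXiv:2104.05536, 2021.

\bibitem{boucheron} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

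\bibitem{ball} K.~M. Ball and M.~Prodromou, ``A sharp combinatorial version of Vaaler's theorem,'' \emph{Bull. Lond. Math. Soc.}, vol.~41, pp.~853--858, 2009.

\end{thebibliography}

\end{document}
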